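\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{A Centroid Suffices to Chase Nested Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Nested Convex Body Chasing problem, nonempty closed convex sets $F_1 \supset \ldots \supset F_n$ in $\R^d$ are revealed one at a time. An algorithm must step into each of them, and it pays the Euclidean length of its path. Bansal, B\"ohm, Eli\'a\v{s}, Koumoutsos and Umboh (SODA 2018) showed that the competitive ratio $O(6^d(d!)^2)$ is achievable. The simplest proofs known so far use the Steiner point.

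We give a simpler proof, with ratio $8d$. Taking the starting point as the origin, the algorithm moves to the centroid of the intersection of the balls $B(y,2\norm{y})$, $y \in F_i$. A reflection shows that this point is feasible, and a comparison of two volumes bounds each move. There is no doubling, no induction on the dimension and no differentiation. With suitably chosen radii, the same proof gives ratio $8d$ for requests that are not nested.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of \emph{convex body chasing} consists of a point $v_0 \in \R^d$ and a sequence of requests $F_1,\ldots,F_n$, each a nonempty closed convex subset of $\R^d$. An online algorithm has to pick $v_i \in F_i$ before it sees $F_{i+1}$. It is \emph{$\alpha$-competitive} if the length of its path $v_0,\ldots,v_n$ is always at most $\alpha \cdot \OPT$, where $\OPT$ is the length of the shortest path that could have been chosen in hindsight. All lengths in this paper are Euclidean. The problem is due to Friedman and Linial~\cite{FL93}, who asked whether $\alpha$ can be bounded in terms of $d$ alone.

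\paragraph{Nested Convex Body Chasing.}
The first answer valid in all dimensions and for full-dimensional requests concerned the \emph{nested} case $F_1 \supset \ldots \supset F_n$. For this case, Bansal et al.~\cite{BBE18} obtained the ratio $O(6^d(d!)^2)$. They reduce to bounded requests by guessing and doubling $\OPT$, and then recurse on hyperplane sections. They also show that the tempting rule of moving to the centroid of $F_i$ is not competitive, even in the plane: a flat request can be trimmed again and again so that its centroid swings from side to side. We reprove their theorem by taking the centroid of a different body, one that is never flat.

\subsection{Connections and Related Work}

\paragraph{Centroids and Projections.}
Argue et al.~\cite{ABC19} reached the ratio $O(d\log d)$ for nested requests with a centroid algorithm that treats thin directions recursively. They also deduced the ratio $O(d^{(d+1)/2})$ for greedy projection from a theorem of Manselli and Pucci~\cite{MP91} on the length of self-contracted curves. Taking the centroid of an enlarged body is an established idea in the theory of selectors~\cite{Prz96,Shv04}. Bubeck et al.~\cite{BKL20} use weighted centroids of enlarged bodies, with a volume potential, in their $O(\sqrt{d\log d})$-competitive algorithm for nested requests. The optimal ratio for the nested problem is $\Theta(\sqrt d)$, by a recent and considerably longer argument of Chen, Liang and Wang~\cite{CLW26}.

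\paragraph{The Steiner Point.}
The simplest earlier proof that we know is also in~\cite{BKL20}, and gives ratio $O(d)$. It first reduces to bounded requests by doubling, and then follows the Steiner point of $F_i$. It needs two formulas for this point, one for feasibility and one for cost. To see that they agree, one differentiates the support function almost everywhere and applies the divergence theorem. Sellke~\cite{Sel20} avoids doubling by passing to the concave conjugate of the work function. His proof also rests on two formulas linked by the divergence theorem.

\paragraph{General Convex Body Chasing.}
Without nesting, a finite ratio in every dimension was first obtained in~\cite{BLLS19}. Sellke's algorithm is $d$-competitive in this setting, in every norm, and Christianson~\cite{Chr26} proved a lower bound of $\Omega(d)$. Independently of Sellke, Argue, Gupta, Guruganesh and Tang~\cite{AGGT20} obtained ratio $O(d)$ by following the Steiner point of a sublevel set of the work function. They bound the cost by doubling and the movement bound of~\cite{BKL20}, and they prove feasibility by a reflection. We borrow this reflection: Proposition~\ref{prop:fold} is the argument of~\cite[Lemma~2.2]{AGGT20}, applied to an intersection of balls. The same way of locating a centroid appears earlier in convex geometry, see e.g.~\cite[Proposition~4.1]{BMS11}.

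\subsection{Our Results}

We prove the theorem of~\cite{BBE18} in the following stronger form.

\begin{theorem}\label{thm:nested}
For every $d \ge 1$, there is a deterministic $8d$-competitive algorithm for chasing nested nonempty closed convex sets in Euclidean $\R^d$. In particular, the ratio $O(6^d(d!)^2)$ is achievable.
\end{theorem}

The requests may be unbounded or have empty interior. A linear bound was already known, so the contribution is the proof. It is contained in Sections~\ref{sec:prelim} and~\ref{sec:alg} and uses none of the results above.

The idea is to replace the shrinking requests by \emph{growing} bodies. Put $v_0$ at the origin, and let $S_i$ be the intersection of the balls $B(y,2\norm{y})$ over all $y \in F_i$. As the request loses points, balls drop out of the intersection and $S_i$ grows. Moreover, $S_i$ lies between two balls whose radii are one and two times the current optimum. So $S_i$ is always round, which keeps its centroid stable, and it always has the scale of the optimum, which makes doubling unnecessary. Each move can then be charged to the increase of one number, the radius of a ball with the same volume as $S_i$. To our knowledge, this choice of body and the resulting analysis are new.

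In Section~\ref{sec:general} we note that nesting is not essential. If the radius $2\norm{y}$ is replaced by twice the offline cost of ending at $y$, the same proof gives ratio $8d$ for general convex body chasing in Euclidean space. We make no claim about running time.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $\ov$ for the origin, and $B(v,r)$ for the closed ball with center $v$ and radius $r \ge 0$.

\begin{definition}[Centroid]
The \emph{centroid} of a compact convex set $S \subset \R^d$ of positive volume is $c(S) = \frac{1}{\vol S}\int_S x\,dx$. The centroid of a single point is that point. In both cases $c(S) \in S$.
\end{definition}

We need two elementary facts about centroids.

\begin{prop}[Location of the centroid]\label{prop:fold}
Let $S$ be the intersection of a nonempty family of closed balls whose centers lie in a closed convex set $F$. If $\vol S > 0$, then $c(S) \in F$.
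\end{prop}

\begin{proof}
It suffices to show that $c(S)$ lies in every closed halfspace $H \supset F$. Choose orthonormal coordinates in which $H = \{x \mid x_1 \ge 0\}$, and let $\sigma$ be the reflection that changes the sign of $x_1$. If $x \notin H$ and $y \in H$, then $\norm{\sigma(x)-y} \le \norm{x-y}$. Hence each of our balls that contains a point $x \notin H$ also contains $\sigma(x)$. So the set $A = S \setminus H$ satisfies $\sigma(A) \subset S$. The integral of $x_1$ over $A \cup \sigma(A)$ is zero by symmetry, and $x_1 \ge 0$ on the rest of $S$. Thus $c(S) \in H$.
\end{proof}

\begin{prop}[Movement of the centroid]\label{prop:move}
Let $S \subset T$ be compact convex sets, where $T$ has positive volume and $S$ has positive volume or is a single point. Then
\[
\norm{c(T)-c(S)} \le \diam(T)\left(1-\frac{\vol S}{\vol T}\right).
\]
\end{prop}

\begin{proof}
The integral of $x-c(S)$ over $S$ is zero, so
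\[
c(T)-c(S) = \frac{1}{\vol T}\int_{T\setminus S} \bigl(x-c(S)\bigr)\,dx .
\]
Since $c(S) \in T$, the integrand has norm at most $\diam(T)$.
\end{proof}

\section{Algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{thm:nested}. Translate the instance so that $v_0=\ov$. Let $\delta_i$ be the optimal offline cost for the first $i$ requests. By nesting, $\delta_i = \min_{y \in F_i}\norm{y}$.

\paragraph{Algorithm.}
On request $F_i$, move to
\[
v_i = c(S_i), \qquad\text{where}\qquad S_i = \bigcap_{y \in F_i} B\bigl(y,\,2\norm{y}\bigr).
\]
With the convention $F_0=\R^d$, these formulas also give $S_0=\{\ov\}$ and $v_0 = \ov$.

\paragraph{Analysis.}
Each $S_i$ is compact and convex. The following lemma shows that it either has positive volume or equals $\{\ov\}$, so that $v_i$ is well defined.

\begin{lemma}[Growth and roundness]\label{lem:round}
For every $i \ge 1$ we have $S_{i-1} \subset S_i$, and there is a point $p_i \in F_i$ with
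\[
B(\ov,\delta_i) \subset S_i \subset B(p_i,2\delta_i).
\]
\end{lemma}

\begin{proof}
As $F_i \subset F_{i-1}$, every ball in the definition of $S_i$ also occurs in that of $S_{i-1}$. Hence $S_{i-1} \subset S_i$. If $\norm{x} \le \delta_i$ and $y \in F_i$, then $\norm{x-y} \le \delta_i + \norm{y} \le 2\norm{y}$, so $B(\ov,\delta_i) \subset S_i$. Finally, let $p_i$ be the point of $F_i$ nearest to $\ov$. Then $B(p_i,2\delta_i)$ is one of the balls that define $S_i$.
\end{proof}

Theorem~\ref{thm:nested} follows from the next two claims.

\begin{claim}[Feasibility]\label{clm:feas}
Every $v_i$ with $i \ge 1$ lies in $F_i$.
\end{claim}

\begin{proof}
If $\delta_i>0$, then $\vol S_i>0$ and Proposition~\ref{prop:fold} applies. If $\delta_i=0$, then $S_i=\{p_i\}$ and $v_i=p_i \in F_i$.
\end{proof}

\begin{claim}[Cost]\label{clm:cost}
We have $\sum_{i=1}^n \norm{v_i-v_{i-1}} \le 8d \cdot \OPT$.
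\end{claim}

\begin{proof}
Let $\rho_i$ be the radius of a ball with the same volume as $S_i$, so that $\rho_0=0$. By Lemma~\ref{lem:round},
\[
\rho_{i-1} \le \rho_i, \qquad \delta_i \le \rho_i \le 2\delta_i, \qquad \diam(S_i) \le 4\delta_i \le 4\rho_i .
\]
If $\rho_i=0$, then $S_{i-1}=S_i=\{\ov\}$, and neither the algorithm nor $\rho$ changes in step $i$. Otherwise, Proposition~\ref{prop:move} and the inequality $1-t^d \le d(1-t)$ for $t \in [0,1]$ give
\[
\norm{v_i-v_{i-1}} \le 4\rho_i\left(1-\Bigl(\frac{\rho_{i-1}}{\rho_i}\Bigr)^{d}\right) \le 4d\,(\rho_i-\rho_{i-1}).
\]
Summing over $i$, the total cost is at most $4d\rho_n \le 8d\delta_n = 8d\cdot\OPT$.
\end{proof}

\section{Extension to Requests That Are Not Nested}\label{sec:general}

The proofs of Claims~\ref{clm:feas} and~\ref{clm:cost} use only Lemma~\ref{lem:round} and the fact that $S_i$ is an intersection of balls centered in $F_i$. Both can be arranged without nesting. This gives a short proof of the linear bound of~\cite{AGGT20,Sel20} in Euclidean space.

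\begin{theorem}\label{thm:general}
For every $d \ge 1$, there is a deterministic $8d$-competitive algorithm for chasing arbitrary nonempty closed convex sets in Euclidean $\R^d$.
\end{theorem}

\begin{proof}
Again let $v_0 = \ov$. An \emph{$i$-route} is a sequence $P=(y_0,\ldots,y_i)$ with $y_0=\ov$ and $y_j \in F_j$ for $1 \le j \le i$. Its length is $\len(P)=\sum_{j=1}^i \norm{y_j-y_{j-1}}$. The offline cost $\delta_i$ is the least length of an $i$-route, and it is attained because the routes of length at most any given bound form a compact set. The algorithm moves to $v_i=c(S_i)$, where now
\[
S_i = \bigcap_{i\text{-routes } P=(y_0,\ldots,y_i)} B\bigl(y_i,\,2\len(P)\bigr).
\]
This set depends only on $F_1,\ldots,F_i$. We have $S_0=\{\ov\}$, and for $i \ge 1$ all the centers lie in $F_i$. It remains to check the three inclusions of Lemma~\ref{lem:round}. Let $P=(y_0,\ldots,y_i)$ be any $i$-route, and let $P'=(y_0,\ldots,y_{i-1})$.
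\begin{itemize}
\item If $x \in S_{i-1}$, then $\norm{x-y_i} \le 2\len(P') + \norm{y_i-y_{i-1}} \le 2\len(P)$. Hence $S_{i-1} \subset S_i$.
\item If $\norm{x} \le \delta_i$, then $\norm{x-y_i} \le \delta_i+\norm{y_i} \le 2\len(P)$. Hence $B(\ov,\delta_i) \subset S_i$.
\item If $p_i$ is the last point of a shortest $i$-route, then $S_i \subset B(p_i,2\delta_i)$ by definition.
\end{itemize}
Claims~\ref{clm:feas} and~\ref{clm:cost} now hold with their proofs unchanged.
\end{proof}

\end{document}
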